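# A Sharp Approximation Threshold for Safe Stationary Power Policies over State-dependent Wireless Fading Channels, under Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang, Orlik, Koike-Akino and Guo co-design stationary policies for a factory vehicle and for a transmitter whose link the vehicle shadows. They rely on a sufficient safety condition and on a branch-bound algorithm with an exponential step bound. This paper studies how far that design can be improved in polynomial time. Safety is expressed by a spectral radius condition, which is necessary and sufficient for a scalar linear plant in their framework.

Suppose the vehicle's policy is fixed and, at each state, the outage probabilities of the power levels differ by a factor of at most $R$. One convex program and an explicit rounding then give a safe stationary power policy within the factor
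$$\Gamma(R)=\frac{R\ln R}{R-1}$$
of the cheapest one, up to an arbitrarily small additive error. The main result is that, for every rational $R>1$, every smaller factor is Unique-Games-hard. This holds already for two power levels of which the lower is free.

Two further limits do not involve Unique Games. Branch-bound with secant bounds can need exponentially many boxes to certify any smaller factor. When the vehicle's policy is designed as well, no constant factor is achievable unless P = NP.

**Index Terms:** Co-design, shadow fading, stochastic safety, spectral radius, hardness of approximation.

## I. Introduction

### A. Background and Motivation

A forklift moving through a factory can shadow the wireless link of a nearby control loop. Hu et al. [1] model the vehicle as a Markov decision process (MDP) and let the packet loss probability depend on its state and on the transmission power. They seek stationary motion and power policies of least discounted cost that keep the loop safe.

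Their method leaves room for improvement in two places. First, safety is enforced by a bound on a matrix norm, which can exclude cheap safe policies. Second, the resulting program is not convex. It is solved by replacing exponentials with their secants and bisecting boxes, and the bound on the number of bisections is exponential in the dimension.

One may hope that a better safety condition and a better relaxation would give nearly optimal designs in polynomial time. This paper identifies the factor at which such improvements stop.

### B. Related Work

Hu and Tamba obtained linear and quadratic programs from other sufficient safety conditions [2]. For Markovian channels they later gave semidefinite programs in the two-state case and suboptimal linear programs in general [3]. Su, Gupta and Chesi [4] minimize power exactly by geometric programming, for a Gaussian fading channel with continuous power. We know of no earlier approximation factor relative to the cheapest safe stationary policy in the model of [1], and of no lower bound on such a factor.

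Lowering a spectral radius at least cost is also studied in epidemic control. Kingman's convexity theorem [5] makes the problem a geometric program when the costs are posynomials [6]. With linear costs, as here, it is convex for symmetrizable matrices with nonnegative spectrum [7]. The related deletion problems on undirected graphs are NP-hard [8] and have polylogarithmic approximations [9]. These results do not give a sharp approximation threshold.

Our reduction starts from Khot's Unique Games problem [10], whose conjectured hardness is proved in a recent preprint [11]. The use of long codes and the decoding of labels from influences follow [12]. Cyclic dictatorship tests were used for feedback vertex set in [13], [14]. There it suffices to show that one cycle survives, whereas here a Perron root must be estimated with the exact leading constant. The two simpler lower bounds use familiar ideas: Hamiltonian paths in constrained MDPs [15] and symmetric instances for branch-bound [16].

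### C. Contribution

All results concern stationary randomized policies, the class used in [1].

The first contribution is that the joint problem has no constant-factor approximation unless P = NP. This holds under the norm condition of [1] and under the spectral condition (Theorem IV.2).

The second contribution concerns the transmitter's problem for a fixed motion policy, under the spectral condition. A single convex program, with no branching, achieves the factor $\Gamma(R)$ up to a small additive error (Theorem IV.4). Secant bounds can need exponentially many boxes to certify a better factor (Theorem IV.5).

The third and main contribution is that no polynomial-time method achieves a smaller factor, given Unique Games hardness and P ≠ NP (Theorem IV.7). The spectral condition is necessary for safety of a scalar linear plant. The lower bound therefore applies to every design method that covers this plant, whichever safety condition it uses.

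Section II gives the model and Section III the safety condition. Section IV states the results, Section V works an example, and Section VI concludes. The longer proofs are in the Appendix.

**Notations.** The spectral radius is $\rho(\cdot)$, the all-ones vector is $\mathbf 1$, and $a_+=\max\{a,0\}$. The integers modulo $m$ are $\mathbb Z_m$. Inputs to algorithms are rational numbers.

## II. System Model

### A. The Vehicle and the Channel

The vehicle is a finite MDP with state set $S$, $|S|=N$, initial distribution $D_0$ and costs $c(s,a)\ge0$. A stationary motion policy $\pi$ induces a row-stochastic transition matrix $P$.

At time $t_k=kT$ the transmitter draws a level $p_k$ from a finite set $\Omega_p$, using a stationary power policy $u(\cdot\mid s_k)$. It pays $c_p(p_k)\ge0$. Given the states and levels, packets are lost independently, with
$$\Pr\{\gamma(k)=0\mid s_k=s,\ p_k=p\}=\theta(s,p)\in(0,1).\tag{1}$$
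Here $\gamma(k)=1$ denotes delivery. For a discount factor $\alpha\in(0,1)$, the joint cost is
$$(1-\alpha)\sum_{k\ge0}\alpha^k\,\mathbb E\,[c(s_k,a_k)+c_p(p_k)].\tag{2}$$

### B. The Plant

One scalar plant suffices for the lower bounds. For $L_1>0$, let $\dot x=L_1x-(L_1+1)\hat x$. The model-based estimate obeys $\dot{\hat x}=-\hat x$ and is reset to $x$ on delivery. With $e=x-\hat x$,
$$\dot x=-x+(L_1+1)e,\qquad \dot e=L_1e,\qquad e(t_k^+)=(1-\gamma(k))e(t_k).\tag{3}$$
This system has the hybrid form of [1] and satisfies both assumptions of [1, Sec. III]. It is called *safe in expectation* if $\mathbb E|x(t)|\to0$ from every initial condition $(x(0),e(0),s_0)$.

## III. Stochastic Safety

Write $\theta_u(s)=\sum_pu(p\mid s)\theta(s,p)$ and $\xi=e^{-L_1T}$. The following computation is standard for Markov jump systems.

**Proposition III.1.** *System (3) is safe in expectation if and only if*
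$$\rho\big(\operatorname{diag}(\theta_u)P\big)<\xi.\tag{4}$$

*Proof.* Let $A=\operatorname{diag}(\theta_u)P$. For $t\in(t_k,t_{k+1}]$,
$$\mathbb E|e(t)|=e^{L_1t}|e(0)|\,(A^{k+1}\mathbf 1)(s_0).$$
Under (4) this decays exponentially, and so does $\mathbb E|x(t)|$.

If (4) fails, let $s_0$ maximize a nonnegative Perron vector of $A$. Then $(A^k\mathbf 1)(s_0)\ge\xi^k$ for all $k$. From $x(0)=0$ and $e(0)=1$ we get $\mathbb Ee(t)\ge\xi$, and hence $\mathbb Ex(t)\ge\xi(1-e^{-t})$. ∎

Policies satisfying (4) are called *safe* below, and $\xi$ is part of the input. We do not claim that (4) is exact for general nonlinear plants.

**Remark III.2.** Written out, the infinity-norm condition of [1] is
$$\max_{s,p}\ u(p\mid s)\sum_{s'}P(s',s)\sum_{p'}\theta(s',p')\le\xi.\tag{5}$$
For (3), the threshold of [1] tends to $e^{-L_1T}$ as the coupling constant there tends to zero. The left side of (5) is the norm of a matrix with the same spectral radius as in (4). Thus (5) is the more restrictive condition, apart from the case of equality.

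## IV. Safety and Efficiency: Limits of Approximation

**Problem IV.1 (Joint design).** Minimize (2) over stationary policies $(\pi,u)$, subject to a safety condition.

**Theorem IV.2.** *Fix a rational $\alpha\in(0,1)$, and allow only one power level, of cost zero.*

1. *Under (5), it is NP-hard to decide whether the optimal cost of Problem IV.1 is zero.*
2. *Under (4), it is NP-hard to approximate the optimal cost within $2^{c\sqrt N}$, for some $c=c(\alpha)>0$.*

*Proof.* See Appendix A. ∎

A constant guarantee is therefore possible only for part of the problem. Fix the motion policy and let $d=(1-\alpha)D_0(I-\alpha P)^{-1}$. What remains is the transmitter's best response in the cooperative game of [1], with (4) as the constraint.

**Problem IV.3 (Power design).** Find
$$J^*=\inf\{J(u):u\text{ satisfies (4)}\},\qquad J(u)=\sum_{s,p}d_s\,u(p\mid s)\,c_p(p).$$

### A. Relaxed Geometric Program

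Let $R>1$ satisfy $\theta(s,p)\le R\,\theta(s,p')$ for all $s,p,p'$. The secant error in [1, Sec. IV-A] is expressed through the function $\Theta(a)=(e^a-1)/a$, with $\Theta(0)=1$. The same function gives the threshold:
$$\Gamma(R)=\frac1{\Theta(-\ln R)}=\frac{R\ln R}{R-1}.$$

The relaxation replaces the arithmetic mean $\theta_u$ by the geometric mean $\theta^\circ_u(s)=\prod_p\theta(s,p)^{u(p\mid s)}$:
$$J^\circ=\inf\{J(u):\ \ln\rho(\operatorname{diag}(\theta_u^\circ)P)<\ln\xi\}.\tag{6}$$
By Kingman's theorem [5], a matrix whose entries are log-convex functions or identically zero has a log-convex spectral radius. Hence (6) is a convex program. A feasible point $u$ is rounded to
$$\hat u(p\mid s)=\frac{u(p\mid s)}{Z_s\,\Theta(a_{sp})},\qquad a_{sp}=\ln\frac{\theta(s,p)}{\theta_u^\circ(s)},\tag{7}$$
where $Z_s$ normalizes the sum over $p$.

**Theorem IV.4.** *If $u$ is feasible for (6), then $\hat u$ is safe and $J(\hat u)\le\Gamma(R)J(u)$. Moreover,*
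$$J^\circ\le J^*\le\Gamma(R)J^\circ.$$
*If a safe policy exists, one of cost at most $\Gamma(R)J^*+\eta$ can be computed in time polynomial in the input size and $\log(1/\eta)$.*

*Proof.* Since $\theta_u^\circ\le\theta_u$, we have $J^\circ\le J^*$.

By definition, $\sum_pu(p\mid s)a_{sp}=0$. Therefore
$$\sum_p\hat u(p\mid s)(e^{a_{sp}}-1)=Z_s^{-1}\sum_pu(p\mid s)a_{sp}=0.$$
This says that $\theta_{\hat u}=\theta_u^\circ$, so $\hat u$ is safe.

Next, $1/\Theta(a)=\frac a2\coth\frac a2-\frac a2\ge1-\frac a2$, which gives $Z_s\ge1$. Since $\Theta$ is increasing and $a_{sp}\ge-\ln R$, we obtain $\hat u\le\Gamma(R)u$ entrywise. The cost bounds follow.

For the running time, let $\bar u$ always use a most reliable level, and put $A=\operatorname{diag}(\theta_{\bar u})P$. If any policy is safe, then $\bar u$ is. In that case $h=(\xi I-A)^{-1}\mathbf 1$ is positive, has polynomial bit size, and satisfies $Ah\le(\xi-1/\max h)h$. So $\bar u$ satisfies the constraint of (6) with a computable slack $\varsigma\ge2^{-\mathrm{poly}}$.

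The constraint function is convex and Lipschitz, and it can be evaluated to any precision in polynomial time. The ellipsoid method [17] therefore finds a policy of cost at most $J^\circ+\eta'$ that violates the constraint by at most $\eta'$. Mixing in $\bar u$ with weight $3\eta'/\varsigma$ gives slack at least $2\eta'$. This slack absorbs a rational approximation of (7). It suffices to take $\eta'=2^{-\mathrm{poly}}\eta$. ∎

### B. Branch-Bound Algorithm

A *two-level instance* has $\Omega_p=\{p_L,p_H\}$, costs $c_p(p_L)=0$ and $c_p(p_H)=1$, and outage probabilities $\theta_L$ and $\theta_H=\theta_L/R$ at every state. Substituting $\theta_u(s)=\theta_LR^{-y_s}$ turns Problem IV.3 into
$$\inf_{y\in\mathcal C}\ \sum_sd_s\psi(y_s),\qquad\psi(y)=\frac{1-R^{-y}}{1-1/R},$$
where $\mathcal C\subseteq[0,1]^N$ is convex.

To apply the scheme of [1] on a box in $[0,1]^N$, replace each $\psi(y_s)$ by its secant over the corresponding side. Call the infimum over the part of $\mathcal C$ in the box its *secant bound*. On the whole cube this bound is $J^\circ$.

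**Theorem IV.5.** *Fix rationals $0<\theta_H<\theta_L<1$, and let $1\le\kappa<\Gamma(R)$. There is $c>0$ such that, for all large $N$, some two-level instance with $N$ states has the following property. Every cover of $\mathcal C$ by boxes with secant bounds at least $J^*/\kappa$ has at least $e^{cN}/2$ boxes.*

*Proof.* See Appendix B. ∎

### C. A Matching Lower Bound for All Algorithms

A *unique game* with $K$ labels is a bipartite multigraph with a permutation $\sigma$ of $\{1,\dots,K\}$ on each directed edge $(v,v')$. The reversed edge carries $\sigma^{-1}$. A labeling $\Lambda$ satisfies the edge if $\Lambda(v')=\sigma(\Lambda(v))$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

**Assumption IV.6 (Unique Games hardness).** For every $\zeta\in(0,1/2)$ there is a $K$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

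This is Khot's conjecture [10] and the main theorem of the preprint [11]. It is used only in the last sentence of the next theorem.

**Theorem IV.7.** *Fix rationals $0<\theta_H<\theta_L<1$, put $R=\theta_L/\theta_H$, and let $1\le\kappa<\Gamma(R)$. There are constants $\xi,\zeta,J_0>0$ and, for each fixed $K$, a polynomial-time map from unique games to two-level instances of Problem IV.3, such that:*

1. *if the value is at least $1-\zeta$, some deterministic stationary policy is safe and costs at most $J_0$;*
2. *if the value is at most $\zeta$, every safe stationary policy costs at least $\kappa J_0$.*

*Under Assumption IV.6, it is therefore NP-hard to approximate Problem IV.3 within any constant factor smaller than $\Gamma(R)$.*

*Proof.* See Appendix C. ∎

The constant has a simple origin. When high power is used rarely and at regular spacing, each use lowers the logarithm of the probability of a long outage by $\ln R$. When it is used at independent random times, each use is worth only $1-1/R$. The ratio of the two is $\Gamma(R)$.

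The reduction hides a cyclic counter in the vehicle's state. A good labeling lets the transmitter read the counter and space its effort regularly. The main work is to show that, without a good labeling, no policy does appreciably better than independent randomization.

**Remark IV.8.** In the hard instances $D_0$ is stationary, so the theorem holds for every $\alpha$ and for the long-run average cost. Since $J_0$ is a constant, it also holds for sufficiently small positive $c_p(p_L)$. It does not determine the threshold for a given positive ratio $c_p(p_L)/c_p(p_H)$. Stationarity is essential, because a transmitter with memory could keep its own counter.

## V. Numerical Example

Take $\theta_L=0.4$ and $\theta_H=0.1$, the values of the unshadowed state in the simulation of [1], with costs $0$ and $1$. Then $R=4$ and $\Gamma(R)\approx1.848$.

For a single state, (5) reads $0.5\max\{u(p_L),u(p_H)\}\le\xi$. It is infeasible for $\xi<0.25$, although high power is safe for every $\xi>0.1$. At $\xi=0.45$ it forces a cost of at least $0.1$, although $J^*=0$. So even an exact solution under (5) has no finite approximation factor.

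Now take ten states, uniform $D_0$, and $\xi=0.4\cdot4^{-1/10}$. If the vehicle tours the states cyclically, then $J^*=0.1$, approached by concentrating high power at one state. If it jumps to a uniformly random state, then $J^*=\psi(0.1)\approx0.173$. In both cases $J^\circ=0.1$. With more states and the corresponding $\xi$, the ratio of the two optima tends to $\Gamma(4)$.

## VI. Conclusion

For a fixed motion policy and the spectral safety condition, one convex program approximates the cheapest safe stationary power policy within $R\ln R/(R-1)$. Under Unique Games hardness, improving this factor is NP-hard. Joint stationary design of motion and power is NP-hard to approximate within any constant. The thresholds for a prescribed positive cost of the lowest power level, and for vehicles confined to planar floor plans, remain open.

## Appendix

### A. Proof of Theorem IV.2

*Part 1.* Given a 3SAT formula, create a state for each clause and each literal. Add an absorbing state for each variable and a private absorbing state for each literal.

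The vehicle starts at a uniformly random clause and chooses one of its literals. At a literal it either moves free of charge to the variable's state, or pays $1$ and moves to the private state. There are no other costs. Put $\theta=2/5$ at literals, $\theta=1/(10N)$ elsewhere, and $\xi=1/2$.

Condition (5) says that $\sum_{s'}\theta(s')P(s',s)\le1/2$ for each $s$. States other than literals contribute at most $1/10$, so always paying is feasible.

A satisfying assignment gives a feasible policy of cost zero: each clause chooses a true literal, and exactly the true literals move free. Conversely, at cost zero each clause contains a literal that moves free with probability one. Two opposite literals cannot both do so, since $4/5>1/2$. These literals therefore extend to a satisfying assignment. The optimum is attained by compactness, which proves Part 1.

*Part 2.* Take a digraph on $n\ge3$ vertices with a given start vertex. Replace each vertex by a corridor of $n$ states with $\theta=1/2$, traversed deterministically. The vehicle begins at the entrance of the start corridor.

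At the end of a corridor, it enters the corridor of an out-neighbor or parks. The parking state is absorbing, has $\theta=1/8$, and costs $1$ per step. Other costs are zero and $\xi=1/4$. Thus $N=n^2+1$.

Following a Hamiltonian path from the start vertex and then parking gives spectral radius $1/8$ and cost $\alpha^{n^2}$.

For any safe policy, let $Q$ be the substochastic matrix of moves between corridors. Then $\rho(Q)^{1/n}/2<1/4$, so $\rho(Q)<2^{-n}$. The probability of ever entering a corridor twice is at most
$$\sum_v\sum_{k\ge1}Q^k(v,v)\le n\sum_{k\ge1}\rho(Q)^k\le\frac n{2^n-1}\le\frac12.$$
If no Hamiltonian path begins at the start vertex, the vehicle therefore parks by time $n(n-1)$ with probability at least $1/2$. Its cost is at least $\alpha^{n^2-n}/2$. The gap is $\alpha^{-n}/2$. ∎

### B. Proof of Theorem IV.5

Since $\psi'(0)=\Gamma(R)$, there are $y_0\in(0,1)$ and a rational $j$ with $\kappa y_0<j<\psi(y_0)$. Let $P=\mathbf 1\mathbf 1^\top/N$, let $D_0$ be uniform, and put $\xi=\theta_L(1-(1-1/R)j)$. Then
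$$\mathcal C=\Big\{y:\ N^{-1}\sum_s\psi(y_s)>j\Big\},\qquad J^*=j.$$

Draw the $y_s$ independently, equal to $0$, $1$ and $y_0$ with probabilities $\eta$, $\eta$ and $1-2\eta$. Choose $\eta$ so small that $\mathbb E\psi(y_s)>j$ and $y_0+3\eta<j/\kappa$. For large $N$, with probability at least $1/2$, the point $y$ lies in $\mathcal C$ and has average at most $y_0+2\eta$.

The secant of $\psi$ over $[0,1]$ is the identity, and every secant is at most $1$ on its interval. So a box containing such a point, with fewer than $\eta N$ sides different from $[0,1]$, has secant bound at most $y_0+3\eta$. It cannot belong to the cover.

A proper side misses $0$ or $1$. A box with at least $\eta N$ proper sides therefore contains $y$ with probability at most $(1-\eta)^{\eta N}$. The cover needs at least $\frac12(1-\eta)^{-\eta N}$ boxes. ∎

### C. Proof of Theorem IV.7

Since $m(1-R^{-1/m})\to\ln R$, we can fix an even $m$, a rational $\lambda\in(0,1-R^{-1/m})$ and $\eta>0$ with
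$$m(\lambda-\eta)>\kappa(1-1/R).\tag{8}$$
A rational $\varepsilon\in(0,1/2)$ and then $\zeta$ will be chosen later. Constants denoted $C$ depend only on $m$ and $R$. None of these choices depends on $K$ or on the game.

#### 1) Construction

Let $V$ be the vertex set of the game, with isolated vertices removed. Unless stated otherwise, random variables are drawn as follows:

- $v\in V$ has probability proportional to its degree;
- $(v,v')$ is a uniformly random edge at $v$, with permutation $\sigma$;
- $z$ is uniform in $\mathbb Z_m^K$;
- $b\in\{0,1\}^K$ has independent entries of mean $\varepsilon$.

The edge, $z$ and $b$ are independent. Permutations act by $(\sigma z)_{\sigma(i)}=z_i$.

The vehicle's states are the triples $(v,z,b)$, so $N=|V|(2m)^K$. It moves by
$$(v,z,b)\longrightarrow(v',\sigma(z+b),b'),$$
where $b'$ is a fresh copy of $b$. The law of $(v,z,b)$ above is stationary, and we take it as $D_0$. Put $\xi=\theta_L(1-\lambda\varepsilon)$.

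For a policy $u$, let $q=(1-1/R)\,u(p_H\mid\cdot)$. Then $\theta_u=\theta_L(1-q)$ and
$$\beta:=\mathbb Eq=(1-1/R)J(u).$$
On functions of $(v,z)$, define
$$\mathsf Ah(v,z)=\mathbb E\big[(1-q(v,z,b))\,h(v',\sigma(z+b))\mid v,z\big].$$
The matrices $\operatorname{diag}(1-q)P$ and $\mathsf A$ are products of the same two factors in opposite orders, one factor being the average over $b$. They have the same spectral radius. Hence $u$ is safe exactly when $\rho(\mathsf A)<1-\lambda\varepsilon$.

#### 2) Games of large value

Let $\Lambda$ satisfy at least a fraction $1-\zeta$ of the edges. Call $v$ bad if more than a fraction $\sqrt\zeta$ of its edges are violated. Then $v$ is bad with probability at most $\sqrt\zeta$.

Use high power when $v$ is bad, and when $z_{\Lambda(v)}=m-1$ and $b_{\Lambda(v)}=1$. Use low power otherwise. The cost is at most
$$J_0:=\varepsilon/m+\sqrt\zeta.$$

Let $h(v,z)=R^{-z_{\Lambda(v)}/m}$, with residues read in $\{0,\dots,m-1\}$. Consider the ratio $(1-q)\,h(v',\sigma(z+b))/h(v,z)$.

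- At a bad vertex it is at most $R^{-1}R^{(m-1)/m}=R^{-1/m}$.
- At any other vertex, along a satisfied edge, it equals $R^{-b_{\Lambda(v)}/m}$. This includes the step from $m-1$ to $0$.
- Along a violated edge it is at most $R$.

Taking conditional expectations bounds $\mathsf Ah/h$ at every point, and so
$$\rho(\mathsf A)\le1-\varepsilon(1-R^{-1/m})+R\sqrt\zeta.\tag{9}$$
For small $\zeta$ this is less than $1-\lambda\varepsilon$, and the policy is safe.

#### 3) Games of small value: an energy bound

Steps 3 to 5 show that, for suitable $\varepsilon$ and $\zeta$, every safe policy for a game of value at most $\zeta$ satisfies
$$\beta\ge(\lambda-\eta)\varepsilon.\tag{10}$$
We may assume $\beta\le\varepsilon$. The function $h=\sum_{k\ge0}(1-\lambda\varepsilon)^{-k}\mathsf A^k\mathbf 1$ is finite and positive, and
$$\mathsf Ah\le(1-\lambda\varepsilon)h.\tag{11}$$
Put $g=\ln h$. For a real function $f$ of $(v,z)$, define its energy by
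$$\mathcal E(f)=\mathbb E\,|f(v',\sigma(z+b))-f(v,z)|^2.$$

**Lemma A.1.** *$\mathcal E(g)\le C_0\varepsilon$, where $C_0=4m^2R(1+R)$.*

*Proof.* Let $\Delta=g(v',\sigma(z+b))-g(v,z)$. Stationarity gives $\mathbb E\Delta=0$, and (11) gives $\mathbb E[(1-q)e^\Delta]\le1$. Using $e^a\ge1+a+a_+^2/2$ and $1-q\ge1/R$, we get
$$\frac{\mathbb E\Delta_+^2}{2R}\le\beta+\mathbb E[q\Delta]\le\beta+R\beta+\frac{\mathbb E\Delta_+^2}{4R}.$$
Thus $\mathbb E\Delta_+^2\le4R(1+R)\varepsilon$.

Consider the map that reverses the edge and replaces $(z,b)$ by $(\sigma(z+b),\sigma b)$. It preserves the joint law. Its square adds $2b$ to $z$, so its $m$-th power is the identity. The values of $\Delta$ at $m$ successive iterates sum to zero. Hence $(-\Delta)_+$ is at most a sum of $m-1$ variables distributed as $\Delta_+$, and $\|\Delta\|_2\le m\|\Delta_+\|_2$. ∎

We record two consequences of small energy. Unmarked norms below are $L^2$ norms in $(v,z)$.

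Let $\mathsf Wf(v,z)$ be the average of $f(v',\sigma z)$ over the edge, and let $\mathsf Nf(v,z)$ be the average of $f(v,z+b)$ over $b$. Write $f=\sum_jf^{=j}$, where $f^{=j}(v,\cdot)$ is spanned by the characters of $\mathbb Z_m^K$ that are nontrivial in exactly $j$ coordinates.

The operator $\mathsf W$ is a self-adjoint contraction, and both operators preserve this decomposition. For an $m$-th root of unity $\omega\ne1$,
$$|1-\varepsilon+\varepsilon\omega|^2\le1-\varepsilon(1-\cos(2\pi/m)).$$
So $\mathsf N$ has norm at most $e^{-c\varepsilon j}$ in degree $j$, for some $c=c(m)>0$. From $\mathcal E(f)=2\|f\|^2-2\langle f,\mathsf{NW}f\rangle$ we obtain
$$\sum_j\min\{j,1/\varepsilon\}\,\|f^{=j}\|^2\le C\,\mathcal E(f)/\varepsilon.\tag{12}$$
Since $0\le I-\mathsf W^2\le I$ and $2\langle f,\mathsf{NW}f\rangle\le\|f\|^2+\|\mathsf Wf\|^2$, we also obtain
$$\|f-\mathsf W^2f\|^2\le\|f\|^2-\|\mathsf Wf\|^2\le\mathcal E(f).\tag{13}$$

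#### 4) Absence of jumps

In Step 2, $\ln h$ jumps by a constant whenever the hidden counter advances. Over $\ell$ steps this has probability about $\ell\varepsilon$. The next lemma shows that, for a game of small value, such jumps are negligible at some time scale.

**Lemma A.2.** *Let $\delta\in(0,1)$ and let $n_0\ge1$ be an integer. There are a rational $\varepsilon\in(0,1/2)$ and $\zeta>0$, depending only on $m,R,\delta,n_0$, with the following property. If the value is at most $\zeta$ and $\mathcal E(g)\le C_0\varepsilon$, then some positive multiple $\ell$ of $n_0$ satisfies $\ell\varepsilon\le\delta$ and*
$$\mathbb E\big(|g(v,z+B_k)-g(v,z)|-2\delta\big)_+\le2\delta\ell\varepsilon\qquad(0\le k\le\ell).\tag{14}$$
*Here $B_k$ is a sum of $k$ independent copies of $b$.*

*Proof.* A *$\tau$-resampling* $z'$ of $z$ redraws each coordinate uniformly, independently with probability $\tau$. Its averaging operator $\mathsf T_\tau$ multiplies degree $j$ by $(1-\tau)^j$ and commutes with $\mathsf W$. Constants $C_\delta$ may depend on $m$, $R$ and $\delta$.

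*(a) Reduction to resampling.* Put $\tau=\ell\varepsilon$ and $X_\tau=|g(v,z')-g(v,z)|$.

The coordinates of $B_k$ are independent, and each is nonzero with probability at most $\tau$. Enlarge the support of $B_k$ to a random set that contains each coordinate independently with probability $\tau$. Redraw $z$ on this set to get $z'$. Both $(z,z')$ and $(z+B_k,z')$ are then $\tau$-resampling pairs. By the triangle inequality, (14) follows from $\mathbb E(X_\tau-\delta)_+\le\delta\tau$.

Since $\tau\ge\varepsilon$, (12) gives
$$\mathbb EX_\tau^2=2\sum_j(1-(1-\tau)^j)\|g^{=j}\|^2\le C\tau.$$
By Cauchy–Schwarz, it suffices to find $\tau$ with
$$\Pr\{X_\tau>\delta\}\le\delta^2\tau/C.\tag{15}$$

*(b) Reduction to bounded functions.* Let $f=\cos(\omega g+\varphi)$, with $\omega$ and $\varphi$ independent and uniform on $[0,2\pi/\delta]$ and $[0,2\pi]$. For every outcome, $|f|\le1$ and $\mathcal E(f)\le C_\delta\varepsilon$.

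If two values of $g$ differ by more than $\delta$, the corresponding values of $f$ differ by at least $1/2$ with probability at least $2/9$. Indeed, the difference is twice a product of two sines. The sine of the half-difference has modulus at least $1/2$ with probability at least $1/3$. Given $\omega$, the other sine does so with probability $2/3$.

For an integer $L\ge2$, consider the scales
$$\mathcal T=\{2^an_0\varepsilon:\ a=1,\dots,L^2\},$$
with $\varepsilon$ so small that $L\max\mathcal T\le\delta/2$. We claim that every $f$ with $|f|\le1$ and $\mathcal E(f)\le C_\delta\varepsilon$ satisfies
$$\sum_{\tau\in\mathcal T}\frac1\tau\Pr\{|f(v,z')-f(v,z)|\ge\tfrac12\}\le C_\delta L+o(1).\tag{16}$$
Here $o(1)$ tends to zero with $\zeta$ when the other parameters are fixed, uniformly in $f$, $K$ and the game.

Averaging (16) over $(\omega,\varphi)$ yields a scale with $\Pr\{X_\tau>\delta\}/\tau\le C_\delta/L+o(1)$. Choosing $L$, then $\varepsilon$, then $\zeta$ gives (15). It remains to prove (16).

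*(c) Smoothing.* For $\tau\in\mathcal T$, put
$$r=L\tau,\qquad F=\mathsf T_r\mathsf W^2f,\qquad Y=F(v,z')-\mathsf T_\tau F(v,z).$$
Then $f(v,z')-f(v,z)=(f-F)(v,z')+Y+(\mathsf T_\tau F-f)(v,z)$. The probability in (16) is thus at most
$$36\|f-F\|^2+36\|f-\mathsf T_\tau F\|^2+6^4\,\mathbb EY^4.$$
By (13), the first two terms are at most $C\sum_j\min\{L\tau j,1\}^2\|f^{=j}\|^2+C_\delta\varepsilon$. Summing geometric series gives
$$\sum_{\tau\in\mathcal T}\frac{\min\{L\tau j,1\}^2}\tau\le4L\min\{j,1/\varepsilon\},\qquad\sum_{\tau\in\mathcal T}\frac\varepsilon\tau\le1.$$
By (12), these terms contribute at most $C_\delta L$ to (16). As there are $L^2$ scales, it now suffices to show
$$\mathbb EY^4\le\tau\,(C_\delta/L+o(1)).\tag{17}$$

*(d) Oscillations of $F$.* Let $O_i(v,z)$ be the maximum minus the minimum of $F(v,z)$ as $z_i$ varies. We prove
$$\sum_iO_i^2\le\frac{2m}r\ \text{ pointwise},\qquad\mathbb E\sum_iO_i^2\le C_\delta,\qquad\mathbb E\sum_iO_i^4=o(1).\tag{18}$$
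We use an elementary fact. If every point of a finite probability space has mass at least $w$, a function with oscillation $O$ has variance at least $wO^2/2$.

For the first bound, fix $(v,z)$ and let $y$ be an $r$-resampling of $z$. Put $\phi_i(a)=\mathbb E[\mathsf W^2f(v,y)\mid y_i=a]$. Then $O_i$ is $1-r$ times the oscillation of $\phi_i$, so $O_i^2\le(2m/r)\operatorname{Var}\phi_i(y_i)$. The $y_i$ are independent, so Bessel's inequality gives
$$\sum_i\operatorname{Var}\phi_i(y_i)\le\operatorname{Var}\mathsf W^2f(v,y)\le1.$$

For the second bound, let $\mathsf L_iF$ be $F$ minus its average over $z_i$. Define the influence $I_i^v(F)=\mathbb E_z|\mathsf L_iF(v,z)|^2$. Then $\mathbb E_zO_i^2\le2mI_i^v(F)$. Since $j(1-r)^{2j}\le\min\{j,1/\varepsilon\}$, (12) gives
$$\mathbb E_v\sum_iI_i^v(F)=\sum_jj\|F^{=j}\|^2\le\sum_jj(1-r)^{2j}\|f^{=j}\|^2\le C_\delta.$$

The third bound is the only place where the value of the game is used. Define $r_0\in(0,1)$ by $(1-r_0)^2=1-r$, and put $H=\mathsf T_{r_0}\mathsf Wf$ and $G=\mathsf WH$. Then $F=\mathsf T_{r_0}G$.

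Both $G$ and $H$ are images under $\mathsf T_{r_0}$ of functions bounded by $1$. So at each vertex, the influences of each sum to at most $1/r_0$. By convexity,
$$I_i^v(G)\le\mathbb E\big[I_{\sigma(i)}^{v'}(H)\mid v\big].$$
Label the vertices independently, giving $v$ the label $i$ with probability at least $\frac{r_0}2(I_i^v(G)+I_i^v(H))$. The expected satisfied fraction is at most $\zeta$. Hence
$$\mathbb E\sum_iI_i^v(G)^2\le\mathbb E\sum_iI_i^v(G)\,I_{\sigma(i)}^{v'}(H)\le4\zeta/r_0^2.$$

We use hypercontractivity in the following form [19]. There is $\chi=\chi(m,r_0)\in(0,1]$ such that $\|\mathsf T_{r_0}\phi\|_{2+2\chi}\le\|\phi\|_2$ for all $K$ and all $\phi:\mathbb Z_m^K\to\mathbb R$. Since $|\mathsf L_iF|\le2$ and $\mathsf L_iF=\mathsf T_{r_0}\mathsf L_iG$,
$$\mathbb E_zO_i^4\le16m\,\mathbb E_z|\mathsf L_iF|^4\le64m\,I_i^v(G)^{1+\chi}.$$
Hölder's inequality now gives
$$\mathbb E\sum_iO_i^4\le64m\,r_0^{-(1-\chi)}(4\zeta/r_0^2)^\chi=o(1).$$

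*(e) The fourth moment.* We derive a special case of the moment inequalities of [18]. Given $(v,z)$, the variable $Y$ is a centered function of the independent coordinates $z_i'$. Let $Y_i$ be its value after $z_i'$ is redrawn from its conditional law, and put
$$\Sigma=\sum_i\mathbb E[(Y-Y_i)^2\mid v,z,z'].$$
The Efron–Stein inequality states that $\operatorname{Var}Y\le\frac12\sum_i\mathbb E(Y-Y_i)^2$. Apply it to $Y$ and to $Y^2$, conditionally on $(v,z)$. As $Y$ and $Y_i$ are exchangeable, this gives
$$\mathbb EY^2\le\tfrac12\mathbb E\Sigma,\qquad\operatorname{Var}(Y^2)\le2\,\mathbb E[Y^2\Sigma]\le\tfrac12\mathbb EY^4+2\,\mathbb E\Sigma^2.$$
Thus $\mathbb EY^4\le5\,\mathbb E\Sigma^2$, conditionally and hence unconditionally.

Let $\iota_i$ indicate $z_i'\ne z_i$. If $\iota_i=0$, redrawing changes $z_i'$ with probability at most $\tau$. Therefore
$$\Sigma\le\sum_i(\tau+\iota_i)\,O_i(v,z')^2.$$
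Given $(v,z')$, the $\iota_i$ are independent with means at most $\tau$. By (18) and $r=L\tau$,
$$\mathbb E\Sigma^2\le4\tau^2\,\mathbb E\Big(\sum_iO_i^2\Big)^2+\tau\,\mathbb E\sum_iO_i^4\le\tau\,(C_\delta/L+o(1)).$$
This proves (17) and the lemma. ∎

#### 5) Reflection

Lemma A.2 controls the changes of $g$ caused by the increments $b$. The function $g$ may still jump along edges of the game. Those jumps cancel because the walk on the game is reversible.

Choose an integer $M\ge3$ and then $\delta\in(0,1)$ such that
$$\frac{M-1}{M+1}\big(\lambda-(4M+9)\delta\big)\ge\lambda-\eta.\tag{19}$$
Apply Lemma A.2 with $n_0=M^2$. This fixes $\varepsilon$ and an upper bound on $\zeta$. By Lemma A.1 it supplies a scale $\ell$ for $g$. Put $n=\ell/M$, an integer at least $M$.

Let $v_0,\dots,v_n$ be a stationary random walk on the game, and let $\sigma_i$ be the composition of the permutations on its first $i$ edges. Independently, let $z^0$ be uniform and let $z^{j+1}=z^j+b^j$, with independent copies $b^j$ of $b$. Define the array
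$$g_{ij}=g(v_i,\sigma_iz^j),\qquad q_{ij}=q(v_i,\sigma_iz^j,\sigma_ib^j).$$
The law of the process $(z^j)$ is invariant under permutations of the coordinates. This gives three facts.

- Each diagonal $j=k+i$ follows a stationary trajectory of the vehicle.
- Each row difference $g_{ij}-g_{i0}$ is distributed as $g(v,z+B_j)-g(v,z)$.
- The law of the array is invariant under $i\mapsto n-i$. To see this, reverse the walk and replace $z^j$ by $\sigma_nz^j$.

For $0\le k\le\ell-n$, put
$$w_k=\prod_{i=0}^{n-1}(1-q_{i,k+i}),\qquad\Delta_k=g_{n,k+n}-g_{0,k}.$$
By the first fact and (11),
$$\mathbb E\Delta_k=0,\qquad\mathbb E[w_ke^{\Delta_k}]=\mathbb E[\mathsf A^nh/h]\le(1-\lambda\varepsilon)^n.\tag{20}$$

Also put
$$Q=\frac1{\ell-n+1}\sum_{i=0}^n\sum_{j=0}^{\ell-1}q_{ij},\qquad\Delta^*=g_{n,0}-g_{0,0}.$$
The reflection fixes $Q$ and changes the sign of $\Delta^*$. Hence
$$\mathbb E\Delta^*=\mathbb E[(1-Q)_+\Delta^*]=0.\tag{21}$$
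Since $n\ge M$ and $\ell=Mn$,
$$\mathbb EQ\le\frac{M+1}{M-1}\,n\beta\le2n\varepsilon.\tag{22}$$

Write $\operatorname{av}$ for the average over $k$. From $w_k\ge1-\sum_iq_{i,k+i}$ and $w_k>0$, we get $\operatorname{av}w_k\ge(1-Q)_+$. Scale the $w_k$ by a common random factor to obtain $\tilde w_k\in[0,w_k]$ with
$$\operatorname{av}\tilde w_k=(1-Q)_+.$$
Then (20), (21) and $e^a\ge1+a$ give
$$
\begin{aligned}
(1-\lambda\varepsilon)^n&\ge\mathbb E\operatorname{av}\big[\tilde w_k(1+\Delta_k)\big]\\
&=\mathbb E(1-Q)_+-\mathbb E\operatorname{av}\big[(1-\tilde w_k)(\Delta_k-\Delta^*)\big].
\end{aligned}\tag{23}
$$

The quantity
$$\Delta_k-\Delta^*=(g_{n,k+n}-g_{n,0})-(g_{0,k}-g_{0,0})$$
consists of two row differences. By (14), $\mathbb E(|\Delta_k-\Delta^*|-4\delta)_+\le4\delta\ell\varepsilon$. Moreover, $0\le1-\tilde w_k\le1$ and $\operatorname{av}(1-\tilde w_k)\le Q$. The last expectation in (23) is therefore at most
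$$4\delta\,\mathbb EQ+4\delta\ell\varepsilon\le(4M+8)\delta n\varepsilon.$$

Since $n\varepsilon\le\delta$, we have $(1-\lambda\varepsilon)^n\le1-n\varepsilon(\lambda-\delta)$. Combining this with (22) and (23) gives
$$\lambda-\delta\le\frac{M+1}{M-1}\cdot\frac\beta\varepsilon+(4M+8)\delta.$$
By (19), this proves (10).

#### 6) The gap

By (10), every safe policy for a game of value at most $\zeta$ costs at least $(\lambda-\eta)\varepsilon/(1-1/R)$. By (8), this exceeds $\kappa\varepsilon/m$. Decrease $\zeta$ until it also exceeds $\kappa J_0=\kappa(\varepsilon/m+\sqrt\zeta)$, and until (9) gives safety. Both assertions of the theorem then hold.

For fixed $K$, the instance has rational data and is built in polynomial time. An approximation within a factor below $\kappa$ would distinguish the two cases. Since $\kappa<\Gamma(R)$ was arbitrary, the hardness statement follows. ∎
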